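# Sharp Bounds on the Cumulative Loss of MDL for Bernoulli Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total expected square loss of the Minimum Description Length estimator on countable Bernoulli classes. For arbitrary prior weights, we determine this loss up to an absolute factor and an additive term of the order of the true parameter's complexity. This strengthens the upper bound of Poland and Hutter, by an exponential amount for some priors, and refutes their conjectured improvement for general priors. We then consider all computable parameters, weighted by their prefix complexity $K$, and replace the known exponential bound by a nearly quadratic one. This is optimal: for computable nondecreasing $F$, the loss is $O(F(K(\vartheta_0)))$ uniformly in the true parameter $\vartheta_0$ if and only if $\sum_N N/F(N)$ converges.

## 1 Introduction

A learner who has prior weights on a class of models can predict in two classical ways. The Bayes mixture averages over the posterior. The Minimum Description Length (MDL) principle selects one model, the one which gives the shortest joint description of model and data. Selection is often cheaper, and it produces an explicit hypothesis.

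How much accuracy is lost by selecting instead of averaging? Suppose that the class is countable and contains the true model, with weight $w$. Then the total expected square loss of the mixture is $O(\ln w^{-1})$ [Sol78], while that of MDL is $O(w^{-1})$ [PH05]. Finite bounds have since been obtained for stronger complexity penalties [Mil20] and for approximate minimization [LMTY26]. The latter are again of order $w^{-1}$.

Poland and Hutter [PH04, PH06] showed that the order $w^{-1}$ is attained even in Bernoulli classes. Their main theorem bounds the loss in such a class by the complexity of the true parameter $\vartheta_0$ plus a series with terms $2^{-\Delta(k)}\sqrt{\Delta(k)}$. Roughly, $\Delta(k)$ is the complexity gap between the simplest parameter at distance about $2^{-k}$ from $\vartheta_0$ and the simplest one closer to it. They conjectured that the square root can be dropped. To our knowledge, their theorem has remained the best bound of this kind.

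We replace their series by one which bounds the loss *from both sides*. It counts the false parameters at the resolution at which the data can distinguish them. The sequence $\Delta(k)$ does not contain this information. We give two priors with the same sequence and the same true complexity $N$, for which the losses are $O(N)$ and $\Omega(2^N)$. The second prior disproves the conjecture.

The case of most interest in Algorithmic Information Theory is the *universal setup*, where each computable $\vartheta$ has weight $2^{-K(\vartheta)}$. The best bound we know of for all parameters is $O(2^{K(\vartheta_0)})$. Assuming their conjecture, Poland and Hutter derived a nearly linear bound for incompressible binary fractions, and they asked whether it extends to all computable parameters. We prove the bound for binary fractions unconditionally, and show that it does not extend. The loss is always $O(K^2\log K(\log\log K)^2)$, where $K=K(\vartheta_0)$, but it is not always $O(K^2\log K\log\log K)$.

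Section 2 fixes notation and collects estimates for the Kullback-Leibler divergence. Sections 3 and 4 prove the lower and the upper bound. Section 5 compares them with the earlier theorem and conjecture. Section 6 is devoted to the universal setup, and Section 7 concludes.

## 2 Kullback-Leibler Divergence

Let $\Theta\subset[0,1]$ be countable. Each $\vartheta\in\Theta$ has a finite complexity $Kw(\vartheta)\ge0$ and a weight $w_\vartheta=2^{-Kw(\vartheta)}$. We write $w(J)$ for the total weight of $J\cap\Theta$. The data are independent bits with mean $\vartheta_0\in\Theta$, and $\alpha_n$ is the fraction of ones among the first $n$. The *score* of $\vartheta$ is

$$nD(\alpha_n\|\vartheta)+\ln\frac1{w_\vartheta},\qquad\text{where}\quad D(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}.$$

The MDL estimator $\hat\vartheta_n$ is a parameter of least score, with ties broken arbitrarily. We assume that the minimum is attained. This is automatic for summable weights, and Sections 3 and 4 need no other assumption. Our subject is the cumulative loss

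$$L=L(\vartheta_0)=\sum_{n=1}^\infty\mathbf E(\hat\vartheta_n-\vartheta_0)^2 .$$

We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g\lesssim f$. In Sections 2–5 all hidden constants are absolute. In particular they do not depend on $\Theta$, $w$ or $\vartheta_0$.

For comparison we state the earlier bounds. Poland and Hutter construct intervals $[0,1)=J_0\supset J_1\supset\cdots$ containing $\vartheta_0$, where $J_k$ has length $2^{-k}$. Each point of $I_k=J_{k-1}\setminus J_k$ has distance between $2^{-k-2}$ and $2^{-k+1}$ from $\vartheta_0$. For $\vartheta_0=\frac12$ the intervals are $J_k=[\frac12-2^{-k-1},\frac12+2^{-k-1})$. They put

$$\Delta(k)=\max\Big\{\inf_{I_k\cap\Theta}Kw-\inf_{J_k\cap\Theta}Kw,\ 0\Big\}.$$

**Theorem 1** ([PH04, Theorems 1 and 8]; see also [PH06]).

(i) *If $w(\Theta)\le1$, then $L\lesssim2^{Kw(\vartheta_0)}$.*

(ii) $L\lesssim Kw(\vartheta_0)+\sum_{k\ge1}2^{-\Delta(k)}\sqrt{1+\Delta(k)}$.

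The original has $\sqrt{\Delta(k)}$ in (ii). It must be read as above, since [PH04, Proposition 5] shows that the terms with $\Delta(k)=0$ count. Our proofs do not use Theorem 1.

Throughout, let

$$v=\vartheta_0(1-\vartheta_0),\qquad\kappa=\ln\frac1{w_{\vartheta_0}},\qquad Y_n=nD(\alpha_n\|\vartheta_0),\qquad G=\Big[\vartheta_0-\frac v2,\ \vartheta_0+\frac v2\Big].$$

We use three standard facts. The Hellinger metric $h$, given by $h^2(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2$, satisfies $h^2(a,b)\le D(a\|b)$. Chernoff's bound gives

$$\mathbf P(Y_n\ge y)\le2e^{-y}.\tag{1}$$

For $v>0$ and $\alpha\in\{\frac1n,\dots,\frac{n-1}n\}$, Stirling's formula gives [PH06, Lemma 3]

$$\mathbf P(\alpha_n=\alpha)\ge\big(8n\alpha(1-\alpha)\big)^{-1/2}e^{-nD(\alpha\|\vartheta_0)}.\tag{2}$$

**Lemma 2.**

(i) *If $a\in[0,1]$, $r>0$ and $r/2\le|a-\vartheta_0|\le r$, then $h^2(a,\vartheta_0)\ge\frac{r^2}{32(v+r)}$.*

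(ii) *If $v>0$ and $a,b\in G$, then $\frac{(a-b)^2}{3v}\le D(a\|b)\le\frac{(a-b)^2}v$.*

(iii) *If $v>0$ and $a,b\in G$, then $|D(a\|b)-D(a\|\vartheta_0)|\le\frac2v|b-\vartheta_0|\big(|a-\vartheta_0|+|b-\vartheta_0|\big)$.*

**Proof.** For (i), assume by symmetry that $\vartheta_0\le\frac12$, so that $\vartheta_0\le2v$. Then

$$h^2(a,\vartheta_0)\ge\frac{(a-\vartheta_0)^2}{(\sqrt a+\sqrt{\vartheta_0})^2}\ge\frac{r^2/4}{4(2v+r)}.$$

For $\tau\in G$ we have $v/2\le\tau(1-\tau)\le3v/2$. Both (ii) and (iii) follow by integrating $\frac{\partial}{\partial\tau}D(a\|\tau)=\frac{\tau-a}{\tau(1-\tau)}$. $\square$

The next lemma bounds the expected time during which a fixed false parameter has a given lead over the true one. Li, Mao, Teng and Yang use a stopping argument for a closely related bound [LMTY26, Lemma A.3].

**Lemma 3.** *For distinct $a,\vartheta_0\in(0,1)$ and real $y$,*

$$\sum_{n\ge1}\mathbf P\big(Y_n-nD(\alpha_n\|a)\ge y\big)\le\frac{2e^{-y}}{h^2(a,\vartheta_0)}.$$

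**Proof.** The likelihood ratio of $a$ against $\vartheta_0$ is $\Lambda_n=\exp(Y_n-nD(\alpha_n\|a))$. It is a product of i.i.d. factors whose square roots have mean $\rho=1-h^2(a,\vartheta_0)/2$. Let $\tau$ be the first $n\ge1$ with $\Lambda_n\ge e^y$. Given the data up to time $\tau<\infty$, Markov's inequality bounds the probability of $\Lambda_{\tau+j}\ge e^y$ by

$$(e^{-y}\Lambda_\tau)^{1/2}\rho^j\le e^{-y}\Lambda_\tau\rho^j .$$

Sum over $j\ge0$ and take expectations. The factor $\mathbf E[\Lambda_\tau;\tau<\infty]$ is the probability of $\tau<\infty$ under the parameter $a$, so it is at most one. $\square$

## 3 Lower Bound

We first motivate the quantity which governs the loss. A parameter at distance $r$ from $\vartheta_0$, with a complexity handicap of $d$ nats, has its best chance of being selected at times $n\approx dv/r^2$. At these times the data resolve differences of order $\sqrt{v/n}\approx r/\sqrt d$, the familiar precision of two-part codes (compare [Ris96]). Parameters closer together than this should be counted only once.

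**Definition 4.** For $k\ge0$ let $r_k=2^{-k}$ and

$$B_k=\{\vartheta\in\Theta:|\vartheta-\vartheta_0|\le r_k\},\qquad S_k=B_k\setminus B_{k+1},\qquad W_k=\sup_{\vartheta\in B_k}w_\vartheta .$$

Split the *shell* $S_k$ into the sets

$$S_{k,d}=\{\vartheta\in S_k:e^{-d}<w_\vartheta/W_k\le e^{1-d}\},\qquad d=1,2,\dots$$

Let $M_{k,d}$ be the largest size of a subset of $S_{k,d}$ whose points have mutual distances at least $r_k/\sqrt d$. Define

$$\Gamma_k=\sum_{d\ge1}M_{k,d}\,e^{-d},\qquad\Gamma=\sum_{k\ge0}\Gamma_k .$$

Directly from the definition,

$$M_{k,d}\le3\sqrt d,\qquad\Gamma_k\lesssim1,\qquad\Gamma_k\le\frac{w(S_k)}{W_k},\qquad\Gamma_k\ge\frac{w_\vartheta}{eW_k}\ \text{ for all }\vartheta\in S_k.\tag{3}$$

We write $\lambda_k=\ln(1/W_k)$. This is a nondecreasing sequence in $[0,\kappa]$. We call $k$ *local* if $r_k\le\varepsilon v$, where $\varepsilon\le\frac18$ is an absolute constant fixed in the next proof. If $v=0$, we read $v\Gamma$ as $0$.

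**Theorem 5.** $v\Gamma\lesssim1+L$.

**Proof.** Assume $v>0$. There are $O(\ln(1/v))$ nonlocal indices, and they contribute $O(1)$ to $v\Gamma$. So we consider local $k$ only.

*Step 1: a set of outcomes for each counted parameter.* For each $(k,d)$ fix a separated subset of $S_{k,d}$ of size $M_{k,d}$. Let $\vartheta$ be one of its points. We assume $\vartheta>\vartheta_0$, the other case being its mirror image. Put $r=r_k$, $b=r/(8\sqrt d)$ and $f(a)=D(a\|\vartheta_0)$. On $[\vartheta_0+r/2,\vartheta_0+2r]\subset G$ we have

$$\frac{r^2}{12v}\le f(a)\le\frac{4r^2}v,\qquad f'(a)=\int_{\vartheta_0}^a\frac{d\tau}{\tau(1-\tau)}\asymp\frac rv .$$

Consider the integers $n$ with

$$\frac{d+3}{f(\vartheta+b/2)}\le n\le\frac{d+3}{f(\vartheta)}.$$

They satisfy $n\asymp dv/r^2$ and $n\le48dv/r^2$, and their range has length $\gtrsim\sqrt d\,v/r^2$. For each of them there is $\beta_n\in[\vartheta,\vartheta+b/2]$ with $nf(\beta_n)=d+3$. Let $\mathcal R(\vartheta)$ consist of the pairs $(n,\alpha)$ where $n$ is as above and $\alpha$ is a multiple of $1/n$ in $[\beta_n,\beta_n+r/(16d)]$.

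We have $nr/(16d)\gtrsim v/r\ge1/\varepsilon$. Fix $\varepsilon$ so small that both $nr/(16d)$ and the length of the range of $n$ are at least $2$. Then $\mathcal R(\vartheta)$ has $\gtrsim\sqrt d\,v^2/r^3$ elements. Each of them satisfies

$$\vartheta\le\alpha\le\vartheta+b,\qquad d+3\le nf(\alpha)\le d+O(1).\tag{4}$$

By (2), each has probability $\gtrsim(nv)^{-1/2}e^{-d}\asymp re^{-d}/(v\sqrt d)$. Hence

$$r_k^2\sum_{(n,\alpha)\in\mathcal R(\vartheta)}\mathbf P(\alpha_n=\alpha)\gtrsim ve^{-d}.\tag{5}$$

A pair $(n,\alpha)$ lies in only $O(1)$ of the sets $\mathcal R(\vartheta)$. Indeed, (4) leaves $O(1)$ choices for $k$ and $d$. Given these, it leaves at most one choice for $\vartheta$, because the counted points are at least $8b$ apart.

*Step 2: the estimator on these outcomes.* Let $(n,\alpha_n)\in\mathcal R(\vartheta)$. By Lemma 2(ii), the score of $\vartheta$ is at most $\lambda_k+d+nb^2/v\le\lambda_k+d+1$. Let $s\ge10$ be an integer constant, chosen below. Suppose that $|\hat\vartheta_n-\vartheta_0|=\eta r$ with $\eta\le2^{-s}$. By Lemma 2(iii) and (4),

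$$nD(\alpha_n\|\hat\vartheta_n)\ge d+3-\frac{2n}v\cdot\eta r\cdot3r\ge d+3-288d\eta .$$

The score of $\hat\vartheta_n$ does not exceed that of $\vartheta$, so

$$0\le\ln\big(W_k/w_{\hat\vartheta_n}\big)\le288d\eta-2\le d/2 .$$

In particular $\eta\ge1/(144d)$. Thus $\hat\vartheta_n$ lies in a shell $S_{k+i}$, and by (3),

$$\Gamma_{k+i}\ge e^{-1-d/2}\quad\text{for some $i$ with }2^s\le2^i\le144d.\tag{6}$$

Call $(k,d)$ *screened* if (6) holds. If it is not screened, then the square error exceeds $4^{-s}r_k^2$ throughout $\mathcal R(\vartheta)$. By (5) and the bounded overlap,

$$v\sum_{(k,d)\text{ not screened}}M_{k,d}\,e^{-d}\lesssim4^sL.\tag{7}$$

*Step 3: screened pairs.* Let $T_m$ be the sum of $\Gamma_k$ over the local $k\le m$. A screened pair has $M_{k,d}e^{-d}\le3e\sqrt d\,e^{-d/2}\Gamma_{k+i}$, with $i$ as in (6). Therefore screened pairs contribute to $T_m$ at most

$$\sum_{d\ge2^s/144}3e\sqrt d\,e^{-d/2}\sum_{1\le i\le\log_2(144d)}\big(T_m+O(i)\big).$$

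For a large enough absolute constant $s$, this is at most $\frac12T_m+O(1)$. Now (7) gives $vT_m\lesssim1+L$. Let $m\to\infty$. $\square$

The complexity of the true parameter also causes loss, to the extent that it exceeds the complexity of nearby parameters.

**Proposition 6.** *Let $v>0$ and let $k_0$ be the first local index. Then $v\ln(W_{k_0}/w_{\vartheta_0})\lesssim1+L$.*

**Proof.** Assume $L<\infty$. Then $\Gamma_k\to0$ by Theorem 5. By (3), for large $k$ all points of $B_k\setminus\{\vartheta_0\}$ have weight at most $W_k/2$, so $W_k=w_{\vartheta_0}$. It therefore suffices to bound $v\sum_{k\ge k_0}g_k$, where $g_k=\lambda_{k+1}-\lambda_k$.

If $g_k>0$, then $W_k$ is the supremum of the weights in $S_k$, so $\Gamma_k\ge1/e$. Hence Theorem 5 covers the terms with $g_k<13$.

Let $g_k\ge13$ and put $t=nr_k^2/v$. By Chebyshev's inequality, $|\alpha_n-\vartheta_0|\le r_k$ with probability at least $1-1/t$. In that event some point of $B_k$ has score at most $\lambda_k+1+4t$, while all points of $B_{k+1}$ have score at least $\lambda_k+g_k$. So $\mathbf P(\hat\vartheta_n\notin B_{k+1})\ge\frac12$ whenever $2\le t<(g_k-1)/4$. This gives

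$$r_k^2\sum_n\mathbf P(\hat\vartheta_n\notin B_{k+1})\gtrsim vg_k .$$

Sum over $k$, using $\sum_kr_k^2\,\mathbf 1[\hat\vartheta_n\notin B_{k+1}]\lesssim(\hat\vartheta_n-\vartheta_0)^2$. $\square$

## 4 Upper Bound

We now prove the main result. As in [PH04], the loss is split according to the distance of the estimate from $\vartheta_0$, and the estimate is compared with a heavy parameter lying closer to $\vartheta_0$. The new point is that, apart from cases of total cost $O(\kappa)$, this parameter can be taken so close to $\vartheta_0$ that Lemma 3 applies with only a constant loss in the exponent.

**Theorem 7.** *For every $\Theta$, $Kw$ and $\vartheta_0\in\Theta$,*

$$L\lesssim1+Kw(\vartheta_0)+\vartheta_0(1-\vartheta_0)\,\Gamma .$$

**Proof.** *Step 1: distant estimates and distant observations.* Comparing scores with $\vartheta_0$ gives $nD(\alpha_n\|\hat\vartheta_n)\le Y_n+\kappa$. By the triangle inequality for $h$,

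$$nh^2(\hat\vartheta_n,\vartheta_0)\le4Y_n+2\kappa .$$

If $k$ is not local and $\hat\vartheta_n\in S_k$, then the left side is $\gtrsim nr_k$ by Lemma 2(i). So (1) gives $\sum_n\mathbf P(\hat\vartheta_n\in S_k)\lesssim(1+\kappa)/r_k$. The nonlocal shells thus contribute $\lesssim\sum_kr_k(1+\kappa)\lesssim1+\kappa$ to $L$. This settles the case $v=0$.

Let $v>0$. On local shells the square error is at most $v^2$. If $\alpha_n\notin G$, then $Y_n\ge nv/12$, by Lemma 2(ii) and monotonicity. By (1), these outcomes contribute $O(v)$. It remains to bound, for local $k$,

$$C(k,d)=r_k^2\sum_{n\ge1}\mathbf P(\hat\vartheta_n\in S_{k,d},\ \alpha_n\in G).$$

*Step 2: a rough estimate.* Consider an outcome counted in $C(k,d)$. Put $t=nr_k^2/v$ and $u=|\alpha_n-\vartheta_0|/r_k$. Lemma 2(ii) gives $tu^2\le3Y_n$. For $m\ge1$ let $\delta_{k,m}=\lambda_{k+m}-\lambda_k$. By telescoping,

$$\sum_k\delta_{k,m}\le m\kappa.\tag{8}$$

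Choose $\vartheta^*\in B_{k+m}$ of weight at least $W_{k+m}/e$. Comparing scores,

$$nD(\alpha_n\|\hat\vartheta_n)+d-2-\delta_{k,m}\le nD(\alpha_n\|\vartheta^*).\tag{9}$$

Take $m=4$. By Lemma 2(ii),

$$nD(\alpha_n\|\hat\vartheta_n)\ge\tfrac t3\big(\tfrac18-u^2\big),\qquad nD(\alpha_n\|\vartheta^*)\le t\big(2u^2+\tfrac1{128}\big).$$

Inserting this into (9) and using $tu^2\le3Y_n$, we obtain

$$7Y_n\ge\frac t{30}+d-2-\delta_{k,4}.\tag{10}$$

For nonincreasing $\varphi\ge0$ we have $r_k^2\sum_{n\ge1}\varphi(nr_k^2/v)\le v\int_0^\infty\varphi$. Thus (1) and (10) yield

$$\sum_dC(k,d)\lesssim v(1+\delta_{k,4}),\qquad\text{and}\qquad C(k,d)\lesssim ve^{-d/7}\ \text{ if }\delta_{k,4}\le1 .$$

Call $(k,d)$ *regular* if $\delta_{k,d+3}\le1$. By the first estimate and (8), all pairs with $\delta_{k,4}>1$ contribute $O(v\kappa)$ in total. Also by (8), for each $d$ at most $(d+3)\kappa$ pairs are irregular. By the second estimate, the remaining irregular pairs contribute $\lesssim v\kappa\sum_d(d+3)e^{-d/7}\lesssim v\kappa$.

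*Step 3: regular pairs.* It suffices to show that $C(k,d)\lesssim vM_{k,d}e^{-d}$ for regular $(k,d)$ with $M_{k,d}\ge1$. Here $\delta_{k,4}\le1$, so (10) gives $7Y_n\ge t/30-2$.

Outcomes with $Y_n>2d$ then satisfy $Y_n\ge d+t/420-1$. By (1) they contribute $O(ve^{-d})$.

Now let $Y_n\le2d$. Then $t\le480d$ and $tu^2\le6d$, so $tu\lesssim d$. Use (9) with $m=d+3$, and put $\eta=2^{-d-3}$. By Lemma 2(iii),

$$nD(\alpha_n\|\vartheta^*)\le Y_n+2t\eta(u+\eta)\le Y_n+O(d2^{-d}).$$

Therefore

$$Y_n-nD(\alpha_n\|\hat\vartheta_n)\ge d-O(1).\tag{11}$$

Every point of $S_{k,d}$ is within $r_k/\sqrt d$ of a largest separated subset. So $S_{k,d}$ can be covered by at most $2M_{k,d}$ closed intervals of length at most $2r_k/\sqrt d$, all contained in $\{a:r_k/2\le|a-\vartheta_0|\le r_k\}$. An interval containing $\hat\vartheta_n$ has an endpoint $a$ with

$$nD(\alpha_n\|a)\le nD(\alpha_n\|\hat\vartheta_n)+4t/d .$$

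Indeed, if $\alpha_n$ lies outside the interval, take the nearer endpoint and use monotonicity. If it lies inside, use Lemma 2(ii).

Since $t\le480d$, it follows that (11) holds with $\hat\vartheta_n$ replaced by one of at most $4M_{k,d}$ fixed endpoints $a$. Each of them has $h^2(a,\vartheta_0)\gtrsim r_k^2/v$ by Lemma 2(i). By Lemma 3, each contributes $O(ve^{-d})$ to $C(k,d)$. $\square$

Theorems 5 and 7 together give the announced characterization.

**Corollary 8.** $\ 1+Kw(\vartheta_0)+L\ \asymp\ 1+Kw(\vartheta_0)+\vartheta_0(1-\vartheta_0)\,\Gamma$.

So MDL has a loss bound of the Bayesian order $1+Kw(\vartheta_0)$ if and only if $v\Gamma$ has one. Suppose in addition that $\vartheta_0\in[\frac14,\frac34]$ and that $B_{k_0}$, whose radius is then of constant order, contains a parameter of bounded complexity. Then Proposition 6 removes the complexity term on the left, and $1+L\asymp1+Kw(\vartheta_0)+\Gamma$.

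## 5 Arrangement of the Weights

Two simple estimates of $\Gamma$ make Theorem 7 easy to apply.

**Corollary 9.**

(i) $L\lesssim1+Kw(\vartheta_0)+v\sum_{k\ge0}w(S_k)/W_k$.

(ii) $L\lesssim1+Kw(\vartheta_0)+v\sum_{k\ge1}2^{-\Delta(k)}\sqrt{1+\Delta(k)}$.

**Proof.** Part (i) follows from (3).

For (ii), discard the indices $k\le2$, the index of the shell containing the point $1$ (if any), and all $k$ with $\lambda_k-\lambda_{k-2}>1$. By (8) these are $O(1+\kappa)$ indices, and each has $\Gamma_k\lesssim1$.

For any other $k$, a point $\vartheta\in S_k$ lies in some $I_j$ with $k-2\le j\le k+1$. Since $J_j\cap\Theta\subset B_{k-2}$, we have

$$w_\vartheta\le2^{-\Delta(j)}W_{k-2}\le e\,2^{-\Delta(j)}W_k .$$

Let $\Delta$ be the least of these four values $\Delta(j)$. Then $S_{k,d}$ is empty unless $d>\Delta\ln2-1$. With $M_{k,d}\le3\sqrt d$ we get $\Gamma_k\lesssim2^{-\Delta}\sqrt{1+\Delta}$. Sum over $k$. $\square$

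The two parts imply the two parts of Theorem 1, apart from the additive $1$, which matters only if $Kw(\vartheta_0)<1$. The next result shows that the gain can be exponential. It also tests Conjecture 13 of [PH04], according to which the series in Theorem 1(ii) can be replaced by $\sum_k2^{-\Delta(k)}$ under the same hypotheses.

**Proposition 10.** *For every $N\ge1$ there are two finite classes, each of total weight at most one, with $\vartheta_0=\frac12$, $Kw(\vartheta_0)=N$ and the same sequence $\Delta(k)$, such that*

$$\sum_k2^{-\Delta(k)}=1,\qquad\sum_k2^{-\Delta(k)}\sqrt{\Delta(k)}=2^{N-1}.$$

*The first class has $L\lesssim N$, and the second has $1+L\gtrsim2^N$.*

**Proof.** Let $q=2^{N-1}$ and $T=2^{q^2}$. Assign complexity $N+q^2$ to the points

$$\vartheta_{k,i}=\tfrac12+2^{-k-1}\Big(1+\frac i{2q}\Big),\qquad1\le k\le T,\quad1\le i\le q .$$

The first class consists of $\frac12$ and the points with $i=1$. The second consists of $\frac12$ and all the points. The total weight is at most $2^{-N}(1+q)\le1$.

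The point $\vartheta_{k,i}$ lies in $I_k$ and in the $k$th shell. So in both classes $\Delta(k)=q^2$ for $k\le T$ and $\Delta(k)=\infty$ otherwise. This gives the two sums.

In the first class, $\Gamma\le T2^{-q^2}=1$, and Theorem 7 applies.

In the second class, for $1\le k\le T$ we have $S_k=S_{k,d}$, where $q^2\ln2<d\le q^2\ln2+1$. Taking every fifth point gives spacing $5r_k/(4q)\ge r_k/\sqrt d$. Hence $M_{k,d}\ge q/5$ and $\Gamma\ge q/(5e)$, and Theorem 5 applies. $\square$

For the first class, both bounds of Theorem 1 are exponential in $N$, while ours is linear. For the second class, the conjectured bound is linear, while the loss is exponential. So the conjecture is false for general priors.

## 6 The Universal Case

Fix a universal prefix machine. We read the output of a program $p$ as an algorithm which prints a finite or infinite nested sequence of nonempty closed rational subintervals of $[0,1]$. We say that $p$ *computes* $\vartheta$ if the sequence is infinite and shrinks to $\vartheta$. Let $K(\vartheta)$ be the least length $\ell(p)$ of such a program. The proofs are the same if programs must print binary digits.

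In this section $\Theta$ is the set of computable reals in $[0,1]$, and $Kw=K$. Constants may now depend on the machine, which is unavoidable by [PH04, Example 14].

For finite objects, $K$ denotes the usual prefix complexity. A description of a binary fraction as a finite object gives a program computing it, at a cost of $O(1)$ bits. We use the following standard facts [LV97].

- The programs form an enumerable set, and $\sum_p2^{-\ell(p)}\le1$.
- $K(j,K(j))=K(j)+O(1)$.
- (Coding theorem.) If $a_j\ge0$ is lower semicomputable and summable, then $a_j\lesssim2^{-K(j)}$.

Define

$$H(N)=\sum_{j=1}^N2^{K(j)} .$$

Then $H(N)\ge N$ and $H(N+1)\lesssim H(N)$.

By Corollary 9(i), the loss is small if intervals of large total weight contain single points of large weight. Epstein and Levin [EL11] prove a statement of this type for arbitrary sets of strings, with an error term measuring the information in the set about the halting problem. For intervals, the linear order lets us avoid such a term.

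For an interval $V$, let $\mu(V)$ be the sum of $2^{-\ell(p)}$ over all programs which at some time print an interval contained in $V$. For rational endpoints, this is lower semicomputable. No program is counted for two disjoint intervals.

**Lemma 11.** *Every interval $J\subset[0,1]$ with $w(J)>3\cdot2^{-j}$ contains a point $\vartheta$ with $K(\vartheta)\le j+K(j)+O(1)$.*

**Proof.** Given $j$, we enumerate a set $Z$ of binary fractions, starting from the empty set. Call the components of $[0,1]\setminus Z$ *gaps*. Search for a gap $V$ and a binary fraction $q\in V$ with

$$\mu\big(V\cap[0,q)\big)>2^{-j}\qquad\text{and}\qquad\mu\big(V\cap(q,1]\big)>2^{-j}.$$

When such a pair is found, add $q$ to $Z$ and repeat.

After the first addition, every gap has $\mu>2^{-j}$. So fewer than $2^j$ points are ever added. Each is described by $j$ and its $j$-bit position in the enumeration, and thus has complexity at most $j+K(j)+O(1)$.

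We are done if $J$ meets the final set $Z$, or if $J$ contains a point of weight greater than $2^{-j}$. Suppose that neither holds. Then $J$ lies in one final gap $V$. Choose finitely many points of $J\cap\Theta$ of total weight greater than $3\cdot2^{-j}$, and list them in increasing order.

The shortest initial segment of weight greater than $2^{-j}$ has weight at most $2\cdot2^{-j}$. So the remaining points also have weight greater than $2^{-j}$. Let $q$ be a binary fraction strictly between the two groups. Since $V$ is open in $[0,1]$, the shortest program of each chosen point eventually prints an interval inside $V$ and on the proper side of $q$. The search would therefore add another point, a contradiction. $\square$

**Theorem 12.** *For every computable $\vartheta_0\in[0,1]$ we have $L(\vartheta_0)\lesssim H(K(\vartheta_0))$.*

**Proof.** Let $j(k)$ be the least integer $j$ with $w(B_k)>3\cdot2^{-j}$. Then $2\le j(k)\le K(\vartheta_0)+2$.

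Fix $j$ and consider the indices $k$ with $j(k)=j$. Their shells are disjoint and lie in the largest of their balls $B_k$. Hence these shells have total weight at most $6\cdot2^{-j}$. By Lemma 11, each such $k$ has $W_k\gtrsim2^{-j-K(j)}$. Thus

$$\sum_{k:\,j(k)=j}\frac{w(S_k)}{W_k}\lesssim2^{K(j)} .$$

Sum over $j$ and apply Corollary 9(i). $\square$

For the converse we place parameters at geometrically decreasing distances, as in [PH04, Proposition 5]. The difficulty is that the universal prior may put heavy points near the end of such a sequence, and these make the loss small. So we wait until such points appear, and then continue the sequence in a region which avoids them. This is an instance of the game method in Kolmogorov complexity; see [MMSV10].

**Lemma 13.** *There is $c_0>0$ such that for every list $z=(A_0,\dots,A_R)$ of rationals $0<A_0\le\dots\le A_R$, at least one of the following holds.*

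(a) *$A_s\ge c_0H(s)$ for all $2\le s\le R$.*

(b) *There are $s\le R$ and a binary fraction $\vartheta_0\in[\frac14,\frac34]$ with*

$$K(\vartheta_0)\le K(z)+2s+O(1)\qquad\text{and}\qquad1+L(\vartheta_0)\gtrsim2^{-K(z)}A_s .$$

*The hidden constants do not depend on $z$.*

**Proof.** For $1\le i\le2^R$, let $s(i)$ be the least $s\ge0$ such that $2^{R-s}$ divides $i$. Start with $V_0=(\frac14,\frac34)$ and run the following stages for $i=1,\dots,2^R$.

*Stage $i$.* Let $y_i$ be the midpoint of $V_{i-1}$, and let $\rho_i$ be half its length. Search for programs $p_{j,i}$, $1\le j<i$, not necessarily distinct, and intervals $Q_{j,i}$ printed by them, such that

$$Q_{j,i}\subset V_{j-1},\qquad|Q_{j,i}|\le2^{-R-3}\rho_i,\qquad2^{-R}\sum_{j<i}2^{\ell(p_{j,i})}\le A_{s(i)}.\tag{12}$$

If the search succeeds, these intervals have total length less than $\rho_i/8$. We can then choose a nonempty open interval

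$$V_i\subset(y_i+\rho_i/8,\ y_i+\rho_i/4)$$

which avoids all of them and whose endpoints are binary fractions. This ends the stage.

The procedure is effective given $z$. We distinguish two cases.

*Case 1: the search at some stage $i$ never ends.* We prove (b) with $\vartheta_0=y_i$ and $s=s(i)$. Given $z$, the index $i$ has a self-delimiting description of $2s+O(1)$ bits. Computing $y_i$ requires only the earlier stages. This gives the bound on $K(\vartheta_0)$. Likewise, $K(y_j)\le K(z)+R+O(1)$ for $j<i$.

For $j<i$ we have $\rho_j/8<y_i-y_j<\rho_j/4$ and $\rho_{j+1}\le\rho_j/16$. So the points $y_j$ lie in distinct shells $S_{k(j)}$ around $\vartheta_0$. Moreover $r_{k(j)}<\rho_j/2$, which implies $B_{k(j)}\subset V_{j-1}$.

A shortest program for a heaviest point of $B_{k(j)}$ prints arbitrarily short intervals inside $V_{j-1}$. These programs can satisfy the first two conditions of (12). Since the search fails, they violate the third:

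$$2^{-R}\sum_{j<i}\frac1{W_{k(j)}}>A_s .$$

As $v\ge\frac3{16}$, Theorem 5 and (3) give

$$1+L(\vartheta_0)\gtrsim\sum_{j<i}\frac{w_{y_j}}{W_{k(j)}}\gtrsim2^{-K(z)}A_s .$$

*Case 2: all stages end.* We prove (a). Let $u_1\ge u_2\ge\cdots$ be the weights $2^{-\ell(p)}$ of all programs, in decreasing order. The sequence $2^mu_{2^{m-1}}$, $m\ge1$, is lower semicomputable. By Cauchy condensation its sum is at most $4$. The coding theorem gives

$$2^mu_{2^{m-1}}\lesssim2^{-K(m)}.\tag{13}$$

For $1\le m<R$, divide $\{1,\dots,2^R\}$ into $2^m$ consecutive *$m$-blocks* of equal length. A program *belongs* to a block if it equals $p_{j,i}$ for some $j<i$ which are both in the block.

No program belongs to two $m$-blocks. Indeed, if $j<i<j'<i'$, then $Q_{j,i}$ avoids $V_i$, whereas $Q_{j',i'}\subset V_{j'-1}\subset V_i$. One program cannot print two disjoint intervals.

Fewer than $2^{m-1}$ programs have weight greater than $u_{2^{m-1}}$. So for at least half of the $m$-blocks, no such program belongs to the block. Call these blocks *light*.

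Fix $2\le s\le R$, and choose $i$ uniformly among the multiples of $2^{R-s}$ in $\{1,\dots,2^R\}$. For each $1\le m<s$, with probability at least $\frac14$ the index $i$ lies in the second half of a light $m$-block. In that event, the indices $j$ in the first half of the block contribute at least $2^{-m-1}/u_{2^{m-1}}$ to $2^{-R}\sum_{j<i}2^{\ell(p_{j,i})}$.

For fixed $i$, the first halves obtained in this way for different $m$ are disjoint, because all smaller blocks containing $i$ lie in the second half. Also $A_{s(i)}\le A_s$. Taking expectations in (12) and using (13), we obtain

$$A_s\ge\frac18\sum_{m=1}^{s-1}\frac1{2^mu_{2^{m-1}}}\gtrsim H(s-1)\gtrsim H(s).\qquad\square$$

We can now say exactly which computable bounds hold in the universal setup.

**Theorem 14.**

(i) *For every large $N$ there is a binary fraction $\vartheta_0\in[\frac14,\frac34]$ with $K(\vartheta_0)\le N$ and $L(\vartheta_0)\gtrsim N^2$.*

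(ii) *Let $F$ be a computable nondecreasing function from the positive integers to the positive integers. Then*

$$\sup_{\vartheta_0\in\Theta}\frac{L(\vartheta_0)}{F(K(\vartheta_0))}<\infty\qquad\Longleftrightarrow\qquad\sum_{N=1}^\infty\frac N{F(N)}<\infty .$$

**Proof.** By the coding theorem, $\sum_{2^{m-1}<j\le2^m}2^{-K(j)}\lesssim2^{-K(m)}$. The Cauchy–Schwarz inequality then gives

$$H(2^m)\gtrsim4^m2^{K(m)}\qquad(m\ge1).\tag{14}$$

(i) Choose $R=2^m$ with $N/6<R\le N/3$. Let all $A_s$ equal $c\,4^m2^{K(m)}$, where $c>0$ is a fixed rational. By (14), if $c$ is small enough, then Lemma 13(a) fails at $s=R$. So (b) holds. Since

$$K(z)\le K(m,K(m))+O(1)=K(m)+O(1),$$

we obtain $\vartheta_0$ with $1+L(\vartheta_0)\gtrsim4^m$ and $K(\vartheta_0)\le2R+O(\log m)\le N$.

(ii) In this part, constants may depend on $F$. Suppose that the series converges. Then $a_j=\sum_{i\ge j/2}1/F(i)$ is lower semicomputable and summable, so $2^{K(j)}\lesssim1/a_j$. For $j\le N$ we have

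$$a_j\ge\sum_{N/2\le i\le N}\frac1{F(i)}\ge\frac N{2F(N)} .$$

Hence $H(N)\lesssim F(N)$, and Theorem 12 shows that the supremum is finite.

Conversely, suppose that the supremum is finite but the series diverges. By monotonicity, $\sum_m4^m/F(2^m)$ diverges too. So from any positive integer $g$ we can compute an $m_1$ with

$$\sum_{m=1}^{m_1}\frac{4^m}{F(g+2^{m+1})}\ge4^g.\tag{15}$$

Apply Lemma 13 with $R=2^{m_1}$ and $A_s=2^gF(g+2s)$. Here $K(z)\le2\log_2g+O(1)$. We show that both alternatives fail for large $g$.

If (a) holds, use it at $s=2^m$ together with (14). It follows that the left side of (15) is $\lesssim2^g\sum_m2^{-K(m)}\le2^g$. This is impossible for large $g$.

If (b) holds and $g$ is large, then $K(\vartheta_0)\le g+2s$. Hence

$$F(g+2s)\gtrsim1+L(\vartheta_0)\gtrsim g^{-2}2^gF(g+2s),$$

which is also impossible for large $g$. $\square$

In particular, a bound of order $K^2\log K(\log\log K)^2$ holds for all computable parameters, and a bound of order $K^2\log K\log\log K$ does not.

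Finally, we prove the bound which [PH04, Section 6] derived from the conjecture. No incompressibility assumption is needed.

**Corollary 15.** *If $\vartheta_0$ is a binary fraction with $l\ge2$ digits, then $L(\vartheta_0)\lesssim l+2^{K(l)}\lesssim l(\log l)^2$.*

**Proof.** For each $l$ and each multiple $y\in[0,1]$ of $2^{-l}$, consider the number

$$2^{-K(l)}\mu\big((y-2^{-l-1},\,y+2^{-l-1})\big).$$

These numbers are lower semicomputable, and their sum over all $(l,y)$ is at most one. The coding theorem, applied at $y=\vartheta_0$, gives $w(B_{l+2})\lesssim2^{K(l)}w_{\vartheta_0}$. By (3), the indices $k\ge l+2$ contribute $O(2^{K(l)})$ to $\Gamma$, and the others contribute $O(l)$. Since $K(\vartheta_0)\lesssim l$, Theorem 7 gives the first bound. The second follows from $K(l)\le\log_2l+2\log_2\log_2l+O(1)$. $\square$

## 7 Discussion and Conclusions

Beyond a term of the Bayesian order, the cumulative loss of MDL on a Bernoulli class is governed by the single quantity $\vartheta_0(1-\vartheta_0)\Gamma$. This turns the sufficient condition of Poland and Hutter for fast convergence into a necessary and sufficient one. It also explains their square root, which is the number of distinguishable competitors that fit into one shell. The root is needed when the shells are full, and it is superfluous when each shell holds one point.

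In the universal setup, selecting a model costs about one extra factor $K(\vartheta_0)$ over averaging in the worst case. The loss cannot be exponential, because an interval with much total weight contains a simple point. It cannot be linear in general, because a sequence of parameters can be steered away from such points as they appear. These statements concern the infinite sum. Bounds on the instantaneous loss, such as those based on the index of resolvability [BC91], are of order $1/n$ and do not control it.

We have not optimized any constants. Also, Proposition 10 refutes the conjecture of [PH04] for general priors, but does not decide its restriction to the universal prior. The two questions for which it was proposed there are answered by Corollary 15 and Theorem 14.

The extension to larger alphabets remains open. Lemma 3 carries over to any finite alphabet, and Definition 4 has an evident analogue, but Lemma 11 uses the order of the real line. Does the worst-case universal loss stay nearly quadratic for every finite alphabet?
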